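# A short proof of the stochastic value function theorem in metric measure spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(S,d,m)$ be a compact $RCD(K,\infty)$ space, with $m$ a probability measure of full support. We give a short proof of Bessi's theorem that minus the logarithm of the Feynman–Kac integral solves the viscous Hamilton–Jacobi equation and is the value function of a Fokker–Planck control problem. As in that theorem, the potential is $C^1$ in time with values in $C(S)$, the final datum is positive, Lipschitz and in the domain of the Laplacian, and the controlled measures have bounded densities. The solution and the minimiser are both given by explicit formulas, which are checked with a single Dynkin identity. The assumption that the potential is Lipschitz in space is not needed.

## Introduction

On the flat torus, the substitution $u=-\log w$ turns a positive solution of $\partial_t w+\frac12\Delta w+Fw=0$ into a solution of a viscous Hamilton–Jacobi equation. Fleming's logarithmic transformation [8] interprets $u$ as the least expected cost of steering a Brownian motion with a drift, the best drift being $-\nabla u$. Bessi [3] carried this picture over to compact $RCD(K,\infty)$ spaces, where the controlled motion is described by a weak Fokker–Planck equation. A sequel [4] treats nonlinear final costs.

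The proof in [3] goes through several constructions. The linear equation is solved by a contraction and a continuation argument, and the solution is then identified with the Feynman–Kac integral. Its Lipschitz constant is estimated by discretising time. Finally, the optimal measures are recovered from the adjoint of the Fokker–Planck equation, by way of Brownian bridges, the Riesz representation theorem and a two-parameter semigroup.

We show that these constructions can be dispensed with. We *define* $w$ by the Feynman–Kac formula, and the optimal measures as the marginals of the same weighted path measure. We then differentiate the expression $E[A_s\,z_s(B_s)]$ once and for all, for a general weight $A$ and a general curve of functions $z$ (lemma 2.1). Four choices of $A$ and $z$ give the time regularity of $w$, its uniqueness, its Lipschitz bound and the Fokker–Planck equation.

The ingredients are classical.

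- Lemma 2.1 is Dynkin's formula combined with an integration by parts (see chapter 4 of [7]). Its proof is the usual right-derivative computation, which [3] performs for one particular $A$ and $z$.
- The weighted path measure is a Doob transform [6], in the generalised form studied by Léonard [11] in the language of extended generators. The computation of its generator from the product $w\phi$ is recalled in formula (6) of [11].
- For $F=0$, the marginals are the entropic interpolations, products of a forward and a backward heat flow. Gigli and Tamanini [10] use them to solve the Fokker–Planck equation on $RCD^*(K,N)$ spaces with $N<\infty$.
- Section 3 is Fleming's completion of the square, as in [3].

What we add is the reduction of the theorem to one identity. In particular, we need no existence theorem for the Schrödinger equation, either backward or forward in time.

The terms in the following statement are defined in sections 1 and 3. Subscripts denote time.

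**Theorem 1.** *Let $(S,d,m)$ be a compact $RCD(K,\infty)$ space, with $m$ a probability measure of full support. Assume that*

$$F\in C^1((-\infty,0],C(S)),\qquad w_0\in\mathcal D(\Delta)\cap \mathrm{Lip}(S),\qquad c^{-1}\le w_0\le c$$

*for some $c>0$. Then the following hold.*

*1) Exactly one $w\in C^1((-\infty,0],L^2)\cap C((-\infty,0],\mathcal D(\Delta))$ takes the value $w_0$ at time $0$ and satisfies*

$$\partial_t w_t+\tfrac12\Delta w_t+F_tw_t=0\qquad\forall t\le0.\tag{1}$$

*2) For every $t\le 0$ and $m$-a.e. $x$,*

$$w_t(x)=E^{(t,x)}\Big[e^{\int_t^0F(r,B_r)\,dr}\,w_0(B_0)\Big].\tag{2}$$

*3) On bounded time intervals, $w$ is bounded away from $0$ and $+\infty$. The function $u=-\log w$ belongs to $C^1((-\infty,0],L^2)\cap C((-\infty,0],\mathcal D(\Delta))$, and*

$$\partial_tu_t+\tfrac12\Delta u_t-\tfrac12\Gamma(u_t)-F_t=0\qquad\forall t\le0.\tag{3}$$

*4) For every $t\le0$ and every probability density $\rho\in L^\infty$,*

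$$\int_S u_t\,\rho\,dm=\min\left\{\int_t^0ds\int_S\big[\tfrac12\Gamma(V_s)-F_s\big]d\mu_s+\int_Su_0\,d\mu_0\right\}.\tag{4}$$

*The minimum is over the admissible curves $\mu$ with $\mu_t=\rho m$ and the drifts $V\in\mathcal W(\mu)$ for which the Fokker–Planck equation (3.1) holds. It is attained with $V=-u$ and a continuous curve $\mu$.*

This contains theorem 1 of [3]. There it is also assumed that $F_t$ is Lipschitz, locally uniformly in $t$, and $u$ is only asserted to be locally bounded as a curve in $\mathcal D(\Delta)$.

Section 1 collects the standard facts we use. Section 2 proves the Dynkin identity and points 1)–3). Section 3 bounds the cost from below, and section 4 exhibits a curve which attains the bound.

## §1. Preliminaries and notation

We write $L^p=L^p(S,m)$ and $\|\cdot\|=\|\cdot\|_{L^2}$. The following form of dominated convergence holds on any probability space.

**(C)** If $a_n\to a$ in measure, $\sup_n\|a_n\|_\infty<\infty$ and $b_n\to b$ in $L^2$, then $a_nb_n\to ab$ in $L^2$.

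**The calculus** ([1], [2], [5]). Twice the Cheeger energy is a regular, strongly local Dirichlet form $\mathcal E(f,g)=\int\Gamma(f,g)\,dm$. The carré du champ $\Gamma:\mathcal D(\mathcal E)^2\to L^1$ is continuous, bilinear and symmetric. Writing $\Gamma(f)=\Gamma(f,f)\ge0$, we have $\Gamma(f,g)^2\le\Gamma(f)\Gamma(g)$. Lipschitz functions belong to $\mathcal D(\mathcal E)$ and satisfy $\Gamma(f)\le\mathrm{Lip}(f)^2$. The bounded elements of $\mathcal D(\mathcal E)$ form a dense subspace and an algebra, on which

$$\Gamma(ab,g)=a\Gamma(b,g)+b\Gamma(a,g).$$

For $f\in\mathcal D(\mathcal E)$ and $k\in L^2$, we say that $f\in\mathcal D(\Delta)$ and $\Delta f=k$ if $\mathcal E(f,g)=-\int kg\,dm$ for all $g\in\mathcal D(\mathcal E)$. The space $\mathcal D(\Delta)$ carries the graph norm, and

$$\mathcal E(f,f)\le\|f\|\,\|\Delta f\|.\tag{1.1}$$

Let $\eta\in C^2(\mathbb R)$ have bounded first and second derivatives, and let $f\in\mathcal D(\Delta)$ be Lipschitz. Then $\eta(f)\in\mathcal D(\Delta)$, and the chain rules hold (section 2 of [2]):

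$$\Gamma(\eta(f),g)=\eta'(f)\Gamma(f,g),\qquad \Delta\eta(f)=\eta'(f)\Delta f+\eta''(f)\Gamma(f).\tag{1.2}$$

If $a,b\in\mathcal D(\Delta)\cap L^\infty$ and $a$ is Lipschitz, then $ab\in\mathcal D(\Delta)$ and

$$\Delta(ab)=a\Delta b+b\Delta a+2\Gamma(a,b).\tag{1.3}$$

We recall the standard argument, also given in [3]. The right side of (1.3) is in $L^2$, because $\|\Gamma(a,b)\|\le\mathrm{Lip}(a)\,\mathcal E(b,b)^{1/2}$. For bounded $g\in\mathcal D(\mathcal E)$, the Leibniz rule gives $\Gamma(ab,g)=\Gamma(a,bg)+\Gamma(b,ag)-2g\Gamma(a,b)$. Integrating this identity and using the density of such $g$ proves (1.3).

**The heat semigroup.** Let $P_h=e^{h\Delta/2}$. This is a strongly continuous semigroup of contractions of $L^2$ which leaves $m$ invariant. A function $g$ lies in $\mathcal D(\Delta)$ if and only if $(P_hg-g)/h$ converges in $L^2$ as $h\searrow0$. In that case the limit is $\frac12\Delta g$, and $\|P_hg-g\|\le\frac h2\|\Delta g\|$.

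The curvature bound enters only through two estimates from section 6.1 of [1]. In our normalisation they read

$$\mathrm{Lip}(P_hg)\le e^{-Kh/2}\,\mathrm{Lip}(g),\qquad \mathrm{Lip}(P_hg)\le\Big(\int_0^he^{Kr}dr\Big)^{-1/2}\|g\|_\infty.\tag{1.4}$$

For $g\in L^2$, $\mathrm{Lip}(g)$ is the Lipschitz constant of the continuous representative of $g$, and is $+\infty$ if there is none. This seminorm is lower semicontinuous on $L^2$, as one sees by passing to a.e. convergent subsequences. Hence $\mathrm{Lip}(\int g_s\,ds)\le\int\mathrm{Lip}(g_s)\,ds$ for $L^2$-valued integrals.

**The Brownian motion** (section 6.2 of [1]; [9]). There is a time-homogeneous Markov process $B$ with continuous paths and transition semigroup $P_h$. Let $\mathbf P^{(t,x)}$ be its law when it starts from $x$ at time $t$, defined for $m$-a.e. $x$, and let $E^{(t,x)}$ be the corresponding expectation. We put

$$\mathbf P^t=\int_S\mathbf P^{(t,x)}dm(x),\qquad (E^tX)(x)=E^{(t,x)}X.$$

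Thus $E^t[g(B_{t+h})]=P_hg$, and $E^t$ is a contraction from $L^2(\mathbf P^t)$ to $L^2$. Under $\mathbf P^t$ every $B_s$ has law $m$, so $g\mapsto g(B_s)$ is an isometry from $L^2$ into $L^2(\mathbf P^t)$.

Let $X,Y\in L^2(\mathbf P^t)$, with $X$ depending on the path up to time $s$ and $Y$ on the path from time $s$ on. The Markov property says that

$$E^t[XY]=E^t\big[X\cdot(E^sY)(B_s)\big].\tag{1.5}$$

In particular $\int|g(B_{s+h})-g(B_s)|^2d\mathbf P^t=2\langle g,g-P_hg\rangle_{L^2}$, which tends to $0$ with $h$. Together with the isometry, this gives:

**(B)** If $s\mapsto z_s$ is continuous in $L^2$, then $s\mapsto z_s(B_s)$ is continuous in $L^2(\mathbf P^t)$.

## §2. Dynkin's identity and the Feynman–Kac formula

We call a curve $z\in C^1([t,b],L^2)$ *regular* if $z_s\in\mathcal D(\Delta)$ for every $s$ and $\sup_s\|\Delta z_s\|<\infty$. We call a process $(A_s)_{s\in[t,b]}$ a *weight* if:

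- $A_t=1$, and $A_s$ depends only on the path up to time $s$;
- $s\mapsto A_s$ is $C^1$ along every path, with $|A_s|+|\dot A_s|$ bounded by a constant.

**Lemma 2.1.** *Let $z$ be regular and let $A$ be a weight. Then, in $L^2$ and for all $s\in[t,b]$,*

$$E^t[A_sz_s(B_s)]=z_t+\int_t^sE^t\Big[\dot A_r\,z_r(B_r)+A_r\,(\partial_rz_r+\tfrac12\Delta z_r)(B_r)\Big]dr.\tag{2.1}$$

**Proof.** Let $G_s$ be the left side, so that $G_t=z_t$. For $h>0$, (1.5) gives

$$G_{r+h}-G_r=E^t\big[(A_{r+h}-A_r)\,z_{r+h}(B_{r+h})\big]+E^t\Big[A_r\,\big(P_h(z_{r+h}-z_r)+P_hz_r-z_r\big)(B_r)\Big].$$

Both terms are $O(h)$ in $L^2$, uniformly in $r$. Hence $G$ is a Lipschitz curve in a Hilbert space, and so it is the integral of its a.e. derivative.

Divide by $h$ and let $h\searrow0$. By (B) and (C), the first term tends to $E^t[\dot A_rz_r(B_r)]$. The second tends to $E^t[A_r(\partial_rz_r+\frac12\Delta z_r)(B_r)]$. Thus the right derivative of $G$ is the integrand in (2.1). ∎

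Let us set

$$M_{t,s}=e^{\int_t^sF(r,B_r)\,dr},\qquad Lz=\partial_sz+\tfrac12\Delta z+Fz.$$

The process $A_s=M_{t,s}$ is a weight on $[t,0]$, with $\dot A_s=F(s,B_s)A_s$. For this weight, (2.1) becomes

$$E^t[M_{t,0}\,z_0(B_0)]=z_t+\int_t^0E^t\big[M_{t,s}\,(Lz)_s(B_s)\big]ds.\tag{2.2}$$

From now on $w$ is **defined** by (2), that is, $w_t=E^t[M_{t,0}w_0(B_0)]$. Since $M_{t,0}=M_{t,s}M_{s,0}$, (1.5) yields

$$w_t=E^t[M_{t,s}\,w_s(B_s)],\qquad t\le s\le0.\tag{2.3}$$

**Lemma 2.2.** *Let $F\in C^1((-\infty,0],C(S))$ and $w_0\in\mathcal D(\Delta)$. Then points 1) and 2) of theorem 1 hold.*

**Proof. Step 1: $w$ is $C^1$.** We shift time so that all paths start at time $0$. For $\tau\ge0$,

$$w_{-\tau}=E^0[A_\tau w_0(B_\tau)],\qquad A_\tau=\exp\int_0^\tau F(r-\tau,B_r)\,dr.$$

The parameter $\tau$ appears only in the upper limit and in the time argument of $F$. Therefore $A$ is a weight on every interval $[0,T]$, with

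$$\dot A_\tau=A_\tau\Big(F(0,B_\tau)-\int_0^\tau(\partial_tF)(r-\tau,B_r)\,dr\Big).$$

Lemma 2.1, applied to the constant curve $z\equiv w_0$, gives

$$w_{-\tau}=w_0+\int_0^\tau E^0\big[\dot A_r\,w_0(B_r)+\tfrac12A_r\,(\Delta w_0)(B_r)\big]dr.$$

By (B) and (C), the integrand is continuous in $L^2$. Thus $w\in C^1((-\infty,0],L^2)$.

**Step 2: $w$ solves (1).** Fix $s\le0$. Shifting time in (2.3), we get

$$w_{s-h}=E^0[N_hw_s(B_h)],\qquad N_h=\exp\int_0^hF(s-h+r,B_r)\,dr.$$

As $h\searrow0$, the quotient $(N_h-1)/h$ stays uniformly bounded and tends to $F(s,B_0)$ on every path. By step 1, (B) and (C),

$$\frac{P_hw_s-w_s}{h}=\frac{w_{s-h}-w_s}{h}-E^0\Big[\frac{N_h-1}{h}\,w_s(B_h)\Big]\longrightarrow-\partial_sw_s-F_sw_s\quad\text{in }L^2.$$

Hence $w_s\in\mathcal D(\Delta)$ and $\frac12\Delta w_s=-\partial_sw_s-F_sw_s$. The right side is continuous in $L^2$, so $w\in C((-\infty,0],\mathcal D(\Delta))$.

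**Step 3: uniqueness.** Any solution $z$ as in point 1) is regular on $[t,0]$ and satisfies $Lz=0$ and $z_0=w_0$. By (2.2), $z_t=w_t$. ∎

So far neither $\Gamma$ nor (1.4) has been used. As in [3], lemma 2.2 therefore holds for every regular, strongly local Dirichlet form on a compact metric space with a probability measure of full support. The process is then supplied by [9].

**Lemma 2.3.** *Under the hypotheses of theorem 1, $\mathrm{Lip}(w_t)$ is bounded on bounded time intervals, and point 3) holds.*

**Proof.** Fix $T>0$, let $t\in[-T,0]$ and put $\lambda=\sup_{[-T,0]\times S}|F|$. By (2),

$$c^{-1}e^{-\lambda T}\le w_t\le c\,e^{\lambda T}.\tag{2.4}$$

With $A\equiv1$ and $z=w$, lemma 2.1 is Duhamel's formula

$$w_t=P_{-t}w_0+\int_t^0P_{s-t}(F_sw_s)\,ds.$$

We apply the first estimate of (1.4) to the first term, and the second estimate to the integrand. Since $\int_t^0(s-t)^{-1/2}ds\le2\sqrt T$, we obtain

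$$\mathrm{Lip}(w_t)\le e^{|K|T/2}\big(\mathrm{Lip}(w_0)+2\sqrt T\,\lambda\,c\,e^{\lambda T}\big).\tag{2.5}$$

We may now use (1.2) with a function $\eta$ equal to $-\log$ on the interval in (2.4). It shows that $u_t\in\mathcal D(\Delta)$ and

$$\Gamma(u_t,g)=-\frac{\Gamma(w_t,g)}{w_t},\qquad\Delta u_t=-\frac{\Delta w_t}{w_t}+\frac{\Gamma(w_t)}{w_t^2}=-\frac{\Delta w_t}{w_t}+\Gamma(u_t).\tag{2.6}$$

A difference quotient of $u$ in time equals that of $w$ times a uniformly bounded factor, which tends to $-1/w_t$ in measure. By (C), $\partial_tu=-\partial_tw/w$, and this derivative is continuous in $L^2$.

The curve $\Gamma(w_t)$ is continuous in $L^1$ by (1.1) and bounded in $L^\infty$ by (2.5). It is therefore continuous in $L^2$, and by (2.6) and (C) so is $\Delta u_t$. Finally,

$$\partial_tu+\tfrac12\Delta u-\tfrac12\Gamma(u)=-\frac{\partial_tw+\frac12\Delta w}{w}=F.\qquad∎$$

## §3. The Fokker–Planck equation and the cost of a drift

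Formula (4) is trivial for $t=0$, so we fix $t<0$. The following definitions are those of [3].

**Test functions.** We set

$$\mathcal T=C^1([t,0],L^2)\cap L^\infty([t,0],\mathcal D(\Delta))\cap L^\infty([t,0]\times S).$$

Closed balls of $\mathcal D(\Delta)$ and of $L^\infty$ are closed in $L^2$. The two essential bounds on a test function thus hold at every time, and test functions are regular curves.

**Curves and drifts.** A Borel curve $(\mu_s)_{s\in[t,0]}$ of probability measures on $S$ is *admissible* if $\mu_s\le Cm$ for some $C$ and all $s$. The space $\mathcal W(\mu)$ consists of the Borel maps $V:(t,0)\to\mathcal D(\mathcal E)$ such that

$$\int_t^0ds\int_S\big[V_s^2+\Gamma(V_s)\big]d\mu_s<\infty.$$

**The equation.** An admissible $\mu$ solves the Fokker–Planck equation with drift $V\in\mathcal W(\mu)$ if

$$\int_S\phi_0\,d\mu_0-\int_S\phi_t\,d\mu_t=\int_t^0ds\int_S\big[\partial_s\phi_s+\tfrac12\Delta\phi_s+\Gamma(V_s,\phi_s)\big]d\mu_s\qquad\forall\phi\in\mathcal T.\tag{3.1}$$

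By lemma 2.3 and (1.1), $u\in\mathcal T$ and $-u\in\mathcal W(\mu)$ for every admissible $\mu$. Let $J(\mu,V)$ denote the expression in braces in (4).

**Lemma 3.1.** *Under the hypotheses of theorem 1, if an admissible $\mu$ solves (3.1) with drift $V\in\mathcal W(\mu)$, then*

$$J(\mu,V)=\int_Su_t\,d\mu_t+\frac12\int_t^0ds\int_S\Gamma(V_s+u_s)\,d\mu_s.\tag{3.2}$$

**Proof.** Take $\phi=u$ in (3.1). Since $\mu_s\le Cm$, we may substitute (3), which gives

$$\int_Su_0\,d\mu_0=\int_Su_t\,d\mu_t+\int_t^0ds\int_S\big[\tfrac12\Gamma(u_s)+\Gamma(V_s,u_s)+F_s\big]d\mu_s.$$

Now add $\int_t^0ds\int_S[\frac12\Gamma(V_s)-F_s]\,d\mu_s$ to both sides. ∎

## §4. The optimal curve

It remains to solve (3.1) with drift $-u$. Given a bounded probability density $\rho$, we define a measure on paths by

$$f=\frac{\rho}{w_t},\qquad\mathbf Q=f(B_t)\,M_{t,0}\,w_0(B_0)\;\mathbf P^t.$$

Let $\mu_s$ be the image of $\mathbf Q$ under $B_s$.

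**Proposition 4.1.** *Under the hypotheses of theorem 1, $\mu$ is a weakly continuous, admissible curve with $\mu_t=\rho m$, and it solves (3.1) with drift $-u$.*

**Proof.** By (2.4), the density of $\mathbf Q$ with respect to $\mathbf P^t$ is non-negative and bounded by a constant $C$. Since $B_s$ has law $m$ under $\mathbf P^t$, we get $\mu_s\le Cm$. The curve $\mu$ is weakly continuous because the paths are continuous. By (1.5) and the definition of $w_s$,

$$\int_Sg\,d\mu_s=\int_Sf\;E^t\big[M_{t,s}\,(w_sg)(B_s)\big]\,dm\qquad\forall g\in L^2.\tag{4.1}$$

For $s=t$ this reads $\mu_t=fw_tm=\rho m$. In particular, $\mathbf Q$ and all the $\mu_s$ are probability measures.

Let $\phi\in\mathcal T$ and set $z=w\phi$. Both factors are bounded and belong to $C^1([t,0],L^2)$. By (C), so does $z$, with $\partial_sz=\phi\,\partial_sw+w\,\partial_s\phi$. By (1.3), (2.5) and (1.1), $z$ is regular. Using (1.3), then $Lw=0$ and (2.6), we find

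$$Lz=\phi\,Lw+w\big(\partial_s\phi+\tfrac12\Delta\phi\big)+\Gamma(w,\phi)=w\big(\partial_s\phi+\tfrac12\Delta\phi-\Gamma(u,\phi)\big).$$

Write (2.2) for this $z$, multiply by $f$ and integrate over $S$. By (4.1), the result is

$$\int_S\phi_0\,d\mu_0=\int_S\phi_t\,d\mu_t+\int_t^0ds\int_S\big[\partial_s\phi_s+\tfrac12\Delta\phi_s-\Gamma(u_s,\phi_s)\big]d\mu_s,$$

which is (3.1) with $V=-u$. ∎

**End of the proof of theorem 1.** Points 1) and 2) are lemma 2.2, and point 3) is lemma 2.3. By (3.2), every competitor in (4) costs at least $\int_Su_t\rho\,dm$. The curve of proposition 4.1, with drift $-u$, makes the last term of (3.2) vanish. This proves point 4). ∎
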